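# Tossing the Coin without Computing the Margin: The Cost of Conservative Kernel Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative online algorithms for Kernel Logistic Regression (KLR) toss a coin to decide whether an example becomes a support vector. The bias of the coin depends on the margin, so even a discarded example is compared with every stored support vector. We ask how many kernel evaluations these coins really need. Consider $T$ rounds of the rule that takes a step of size $\eta$ with probability equal to the absolute derivative of the logit loss. Computing the biases takes $\Theta(T^2)$ evaluations. We show that reproducing all the outcomes from a given random seed takes $\tilde\Theta(\eta^{2/3}T^2)$ evaluations, and that drawing them from their joint distribution takes only $\tilde\Theta(\eta T^2)$. At the step size $\eta=1/\sqrt T$, the three exponents are $2$, $5/3$ and $3/2$. Our algorithms are online, apply to every bounded kernel, and return the same classifier as the original learner except with a prescribed small probability. The lower bounds hold even offline.

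## Introduction

KLR provides class probabilities, but its solutions are dense. Zhang et al. (2012) proposed *conservative* online algorithms, in which a Bernoulli variable $Z_t$ with a margin-dependent bias $p_t$ decides whether the $t$-th example is kept. In their largest experiment, fewer than 4% of the examples are kept.

Discarding an example does not save the work of examining it. To toss the coin, the learner computes $p_t$, which takes one kernel evaluation per support vector. On noisy data the number of support vectors grows linearly, and training remains quadratic. Yet all this work produces only one random bit per round. Can the bit be obtained more cheaply than its bias?

We answer this question under a strict requirement: the learning algorithm must not change. There are two ways to make this precise. To *replay* the learner is to output the coins it would have obtained from a given random seed. To *sample* it is to output coins with the right joint distribution. Table 1 shows that both tasks are polynomially cheaper than computing the biases, and that they differ from each other.

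**Table 1:** Worst-case number of kernel evaluations, for $C/T\le\eta\le1$ with $C$ a universal constant, and failure probability $1/100$. The tilde hides one factor of $\log T$.

| Task | Cost | At $\eta=1/\sqrt T$ | Theorems |
|---|---|---|---|
| Compute all $p_t$ within $\eta/10$ | $\Theta(T^2)$ | $T^2$ | 4 |
| Replay the coins | $\tilde\Theta(\eta^{2/3}T^2)$ | $T^{5/3}$ | 2, 6 |
| Sample the coins | $\tilde\Theta(\eta T^2)$ | $T^{3/2}$ | 1, 5 |

Our main tool represents the classifier as the *exact* average of many sparse classifiers that nearly agree on each incoming example. Maintaining the representation requires reading two of them, and tossing a coin requires reading a constant number in expectation.

## Related Work

We discuss earlier work on the cost of kernel learning, followed by the techniques we borrow.

### The Cost of Kernel Learning

Stochastic conservative updates for KLR are due to Zhang et al. (2012). Zhang et al. (2013) made the sampling probability proportional to the derivative of the loss and bounded the number of support vectors. Both papers evaluate the full classifier in every round. Budget methods (Zhao et al. 2012), random features (Rahimi and Recht 2007) and Nyström solvers (Rudi, Carratino, and Rosasco 2017) save time by learning a different classifier. DeCoste (2002) stops the evaluation of a trained kernel machine once its sign is determined.

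Cesa-Bianchi, Mansour, and Shamir (2015) and Fernández, Woodruff, and Yasuda (2019) prove lower bounds on the kernel evaluations needed to solve optimization problems. We use their access model and a variant of their hidden block structure. To our knowledge, the cost of reproducing the run of a randomized kernel learner has not been studied.

### Balancing and Exact Simulation

Our data structure combines the restoring drift of the self-balancing walk (Alweiss, Liu, and Sawhney 2021) with two-choice allocation (Azar et al. 1999). The closest construction is kernel thinning (Dwivedi and Mackey 2021), which splits a sample into balanced parts using quadratically many evaluations. Its near-linear version (Shetty, Dwivedi, and Mackey 2022) retains a single part, and hence only an approximation. We retain all the parts, because their exact average is what makes an unbiased coin possible.

Our sampling routine is the two-coin algorithm (Gonçalves, Łatuszyński, and Roberts 2017) with the Poisson coin of Beskos, Papaspiliopoulos, and Roberts (2006). Our replay routine is a sequential test of the kind used by Bardenet, Doucet, and Holmes (2014). Such routines need cheap estimates of the margin with small spread, and uniform subsampling does not supply them. With $K$ support vectors, it can take order $\min\{K,\eta^2K^2\}$ terms to reach constant variance, which is no saving when $\eta=1/\sqrt T$ and $K$ is of order $T$.

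## Simulating Conservative Learning for KLR

Let $\mathcal H_\kappa$ be the reproducing kernel Hilbert space of a kernel with $\kappa(\mathbf x,\mathbf x)\le1$, and let $|\cdot|$ be its norm. Write $\sigma(z)=1/(1+e^{-z})$, $\ell(z)=\ln(1+e^{-z})$ and $\phi_t=\kappa(\mathbf x_t,\cdot)$. Throughout, $y_t\in\{1,-1\}$, $0<\eta\le1$ and $0<\delta<1$.

### The Direct Implementation

Algorithm 1 is the learner to be reproduced. It is the derivative-based rule of Zhang et al. (2013) for the logit loss, without projection. We return to the auxiliary function rule of Zhang et al. (2012) at the end of this section.

> **Algorithm 1** Conservative KLR (**Direct**)
>
> Set $f_1=0$. For $t=1,\dots,T$:
> 1. Receive $(\mathbf x_t,y_t)$ and compute $z_t=y_tf_t(\mathbf x_t)$.
> 2. Draw an independent threshold $\theta_t$ with distribution function $\sigma$, and set $Z_t=\mathbf 1[z_t<\theta_t]$.
> 3. Set $f_{t+1}=f_t+\eta Z_ty_t\phi_t$.
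>
> Output $\widehat f=\frac1T\sum_t f_t$.

The bias of $Z_t$ is $p_t=\sigma(-z_t)=|\ell'(z_t)|$. Given the examples, the coins determine all the coefficients of $f_t$ and $\widehat f$. Round $t$ costs $K_t=\sum_{u<t}Z_u$ evaluations.

A **$\delta$-sampler** produces a run whose joint distribution of examples and coins is within total variation distance $\delta$ of that of Algorithm 1. A **$\delta$-replayer** is given the thresholds and outputs exactly $Z_1,\dots,Z_T$ with probability at least $1-\delta$. Probabilities and expected costs are taken over the thresholds and all other randomness.

In the upper bounds, each example may be chosen adaptively from the earlier examples and coins. The source of examples sees neither the thresholds nor the internal state of the simulator.

### A Balanced Committee

We store a classifier as $f=\frac1M\sum_{k=1}^Mg_k$, where the *members* $g_k$ are kernel expansions, initially zero. For a tolerance $r\in(0,1]$, set

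$$\Lambda=\ln\frac{4T}{\eta\delta},\qquad M=\max\Big\{1,\Big\lfloor\frac{r}{10\eta\Lambda}\Big\rfloor\Big\}.$$

Then $M\le1/\eta$, and

$$2MTe^{-\Lambda}\le\frac\delta2,\qquad \frac1M\le\frac{20\eta\Lambda}{r}.\tag{1}$$

The committee is *balanced at* $\mathbf x$ if $|g_k(\mathbf x)-f(\mathbf x)|\le r$ for every $k$. Algorithm 2 performs the update $f\leftarrow\rho(f+a\kappa(\mathbf x,\cdot))$. It divides the new term between two random members so as to reduce their disagreement.

> **Algorithm 2** **Insert**$(\mathbf x,a,\rho)$, for $|a|\le\eta$ and $0<\rho\le1$
>
> 1. Draw $i,j$ independently and uniformly from $\{1,\dots,M\}$.
> 2. Let $\Delta$ be $(g_i(\mathbf x)-g_j(\mathbf x))/(2r)$, clipped to $[-1,1]$.
> 3. Add $\frac M2(a-\eta\Delta)\kappa(\mathbf x,\cdot)$ to $g_i$, and add $\frac M2(a+\eta\Delta)\kappa(\mathbf x,\cdot)$ to $g_j$.
> 4. Multiply all members by $\rho$, using one shared scale factor.

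After $K_t$ insertions the members hold $2K_t$ terms in total. Therefore *reading* a freshly drawn uniform member, that is, evaluating it at a point, has expected cost

$$2K_t/M\le40\eta\Lambda K_t/r.\tag{2}$$

**Lemma 1.** *Fix points $\mathbf x_1,\dots,\mathbf x_T$, a set of insertion rounds, and parameters $(a_t,\rho_t)$ for those rounds. Call Insert$(\mathbf x_t,a_t,\rho_t)$ in each insertion round. With probability at least $1-\delta/2$, for every $t$ the committee at the start of round $t$ is balanced at $\mathbf x_t$.*

*Proof.* The case $M=1$ is trivial. Otherwise $M\le r/(10\eta\Lambda)$, and $\beta=\eta/(2r)$ is at most 1. Let $\tau$ be the first unbalanced round, with $\tau=\infty$ if there is none. Fix $k$, and let $w_t$ be $g_k-f$ at the start of round $t$.

In an insertion round $u$, let $X_u$ be the total coefficient added to $g_k$ in step 3. Put $\zeta_u=X_u-\mathrm E_u[X_u]$, where $\mathrm E_u$ conditions on the past. We have $|X_u|\le M\eta$, and $X_u\ne0$ with conditional probability at most $2/M$. Hence

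$$|\zeta_u|\le2M\eta,\qquad \mathrm E_u[\zeta_u^2]\le2M\eta^2 .$$

If $u<\tau$, no clipping occurs. The conditional mean of $\Delta$ is then $w_u(\mathbf x_u)/(2r)$ given $i=k$, and its negative given $j=k$. Thus $\mathrm E_u[X_u]=a_u-\beta w_u(\mathbf x_u)$, and

$$w_{u+1}=\rho_u\big(w_u-\beta\langle w_u,\phi_u\rangle\phi_u+\zeta_u\phi_u\big).\tag{3}$$

Now fix $t$, and define deterministic vectors backwards from $v_t=\phi_t$. For an insertion round $u<t$, let

$$\alpha_u=\rho_u\langle v_{u+1},\phi_u\rangle,\qquad v_u=\rho_uv_{u+1}-\beta\alpha_u\phi_u .$$

For other rounds, let $v_u=v_{u+1}$ and $\alpha_u=\zeta_u=0$. By (3), $\langle v_{u+1},w_{u+1}\rangle=\langle v_u,w_u\rangle+\alpha_u\zeta_u$ whenever $u<\min\{t,\tau\}$. Since $w_1=0$,

$$w_t(\mathbf x_t)=\sum_{u<t}\alpha_u\zeta_u\quad\text{on the event }\tau\ge t.\tag{4}$$

Expanding the square gives

$$|v_u|^2\le|v_{u+1}|^2-(2\beta-\beta^2)\alpha_u^2\le|v_{u+1}|^2-\beta\alpha_u^2 .$$

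So $|\alpha_u|\le1$ and $\sum_u\alpha_u^2\le1/\beta$. The sum in (4) is therefore a martingale with increments bounded by $B=2M\eta$ and total conditional variance at most $V=4rM\eta$. By the inequality of Freedman (1975), its absolute value exceeds $r$ with probability at most

$$2\exp\Big(-\frac{r^2}{2V+2Br/3}\Big)=2\exp\Big(-\frac{3r}{28M\eta}\Big)\le2e^{-\Lambda}.$$

If $\tau=t$, this happens for some $k$. A union bound over $k$ and $t$, together with (1), finishes the proof. □

### Sampling the Coins

One member of a balanced committee locates the margin up to a constant. Algorithm 3 removes the remaining error from the coin without estimating the margin any more accurately.

> **Algorithm 3** **Sample**$(\mathbf x,y)$, with $r=1/4$
>
> 1. Read a uniform member $g_k$ and set $b=yg_k(\mathbf x)-1/2$.
> 2. With probability $\sigma(b)$, return 0.
> 3. Draw $N\sim\mathrm{Poisson}(1)$ and make $N$ independent trials. Each trial reads a uniform member $g_j$, draws $U$ uniformly from $[0,1]$, and is a *hit* if $U<yg_j(\mathbf x)-b$.
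> 4. If there is no hit, return 1. Otherwise go to step 2.

**Lemma 2.** *For any state of the committee, Algorithm 3 reads at most $1+e$ members in expectation. If the committee is balanced at $\mathbf x$, it returns 1 with probability exactly $\sigma(-yf(\mathbf x))$.*

*Proof.* Each pass through steps 2–4 terminates with probability at least $\Pr(N=0)=1/e$, and reads at most one member in expectation. This proves the first claim.

For the second, let $z=yf(\mathbf x)$ and condition on $b$. Balance gives $yg_j(\mathbf x)-b\in[0,1]$ for all $j$. A trial is then a hit with probability $z-b$, so step 3 has no hit with probability $e^{b-z}$. A pass returns 0 with probability $\sigma(b)$, and returns 1 with probability $\sigma(-b)e^{b-z}=\sigma(b)e^{-z}$. The final answer is therefore 1 with probability $e^{-z}/(1+e^{-z})$. □

**Theorem 1.** *In each round, obtain $Z_t$ from Sample$(\mathbf x_t,y_t)$, and call Insert$(\mathbf x_t,\eta y_t,1)$ if $Z_t=1$. This is a $\delta$-sampler. Given the past, round $t$ makes $O(\eta\Lambda K_t)$ kernel evaluations in expectation. The expected total is*

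$$O\Big(\eta T^2\ln\frac{4T}{\eta\delta}\Big).$$

*Proof.* A round reads at most $3+e$ members in expectation, and each index is drawn after the decision to read. The cost bound follows from (2).

Lemma 1 cannot be applied to the simulator directly, because its committee influences its insertions. Consider instead an *ideal* process that runs Algorithm 1 and passes each accepted example to a committee with independent randomness. This committee affects neither the examples nor the coins. Conditioning on those and applying Lemma 1, we find that it is balanced in every round with probability at least $1-\delta/2$.

Couple the simulator to the ideal process round by round. Suppose their histories and committees agree at the start of round $t$, and give them the same example. If the committee is balanced at $\mathbf x_t$, Lemma 2 shows that the two coins have the same conditional distribution. We make the coins equal and use the same fresh indices in Insert. The processes can thus separate only if the ideal committee is unbalanced in some round. □

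With unit-cost real arithmetic, the remaining work is proportional to the number of evaluations, plus $O(T+M)$ in expectation. Each support vector is stored twice.

The sampler inherits every distributional guarantee of the learner, up to $\delta$. For example, let the examples be iid and write $\overline\ell(f)=\mathrm E[\ell(yf(\mathbf x))]$. Algorithm 1 is stochastic gradient descent with unbiased gradients of norm at most 1, so the standard analysis gives

$$\mathrm E[\overline\ell(\widehat f)]\le\min_{|f|\le R}\overline\ell(f)+\frac{R^2}{2\eta T}+\frac\eta2 .$$

Every possible output has $\overline\ell(\widehat f)\le1+\eta T$. Taking $1\le R\le\sqrt T$, $\eta=R/\sqrt T$ and $\delta=T^{-2}$, the sampler has excess risk at most $R/\sqrt T+2/T$ and uses $O(RT^{3/2}\ln T)$ evaluations.

### Replaying the Coins

A replayer must find out on which side of a given threshold the margin lies. Close calls need more work, but they are rare. We use a tighter committee and read members until the comparison is clear.

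> **Algorithm 4** **Replay**$(\mathbf x,y,\theta)$, with $r=\eta^{1/3}$
>
> 1. For $n=1,\dots,M$: read an independent uniform member $g_{j_n}$ and set $\bar z_n=\frac1n\sum_{i\le n}yg_{j_i}(\mathbf x)$. If $|\theta-\bar z_n|>r_n:=r\sqrt{2\Lambda/n}$, return $\mathbf 1[\bar z_n<\theta]$.
> 2. Read all the members and return $\mathbf 1[yf(\mathbf x)<\theta]$.

**Theorem 2.** *In each round, obtain $Z_t$ from Replay$(\mathbf x_t,y_t,\theta_t)$, and call Insert$(\mathbf x_t,\eta y_t,1)$ if $Z_t=1$. This is a $\delta$-replayer. Given the past, round $t$ makes $O(\eta^{2/3}\Lambda K_t)$ kernel evaluations in expectation. The expected total is*

$$O\Big(\eta^{2/3}T^2\ln\frac{4T}{\eta\delta}\Big).$$

*Proof.* Run the ideal process from the proof of Theorem 1 with the given thresholds, and call Replay on its committee in every round without using the answer. In a balanced round, Hoeffding's inequality gives

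$$\Pr(|\bar z_n-z_t|>r_n)\le2\exp\big(-nr_n^2/(2r^2)\big)=2e^{-\Lambda}.$$

If no such deviation occurs, Replay is correct. By Lemma 1 and (1), all the calls are correct with probability at least $1-\delta$. In that case the simulator, run with the same randomness, coincides with the ideal process.

For the cost, consider any state of the committee and imagine all the indices $j_n$ drawn in advance. The threshold is independent of $\bar z_n$ and has density at most $1/4$. So the loop continues past stage $n$ with probability at most $r_n/2$. Counting step 2 as $M$ reads, the expected number of reads is at most

$$1+\sum_{n<M}\frac{r_n}2+\frac{Mr_M}2\le1+\frac32r\sqrt{2\Lambda M}.$$

If $M\ge2$, then $2r^2\Lambda M\le r^3/(5\eta)=1/5$, and this number is below 2. If $M=1$, there are at most two reads anyway. Insert adds two more, and (2) gives the result. □

### The Auxiliary Function Rule

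The auxiliary function algorithm of Zhang et al. (2012) takes a convex $h\ge\ell$ and sets $Z_t=\mathbf 1[U_t<q(z_t)]$, where $q=\ell/h$ and $U_t$ is uniform on $[0,1]$. If $Z_t=1$, it adds $-\eta y_th'(z_t)\phi_t$ to the classifier and projects onto a ball centered at zero. Its coefficients depend on exact margins, so we still evaluate the kept examples in full. The saving is on the discarded ones.

Assume that $-\min\{1,h\}\le h'\le0$. This holds for all three auxiliary functions proposed there: $\ln(\gamma+e^{-z})$ and $\ln(1+\gamma e^{-z})$ with $\gamma\ge1$, and the maximum of $\ell$ and a constant.

**Theorem 3.** *Under this assumption, the run of the auxiliary function algorithm on given $U_1,\dots,U_T$, including its coefficients and projections, can be reproduced with probability at least $1-\delta$. If $K$ is the final number of support vectors of that run, the expected number of kernel evaluations is*

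$$O\big(\mathrm E[K^2]+\eta\Lambda T\,\mathrm E[K]+\delta T^2\big).$$

*Proof.* The derivatives of $\ln\ell$ and $\ln h$ both lie in $[-1,0]$, so $\ln q$ is 1-Lipschitz. Keep the ordinary expansion of $f_t$, its norm, and a committee with $r=1/2$.

In round $t$, read one uniform member to get $\tilde z=y_tg_k(\mathbf x_t)$. If $U_t\ge\sqrt e\,q(\tilde z)$, discard the example. Otherwise compute $z_t$ and follow the original algorithm. Pass each update to Insert, with $\rho$ equal to the projection factor. This factor is determined by $|f_t|$, $z_t$ and $\kappa(\mathbf x_t,\mathbf x_t)$.

In a balanced round, $q(z_t)\le\sqrt e\,q(\tilde z)\le e\,q(z_t)$. Hence the decision is correct, and a full evaluation occurs with probability at most $e\,q(z_t)$. Applying Lemma 1 to the corresponding ideal process shows that all rounds are balanced with probability at least $1-\delta/2$.

Before the first unbalanced round, full evaluations cost at most $e\,\mathrm E\sum_tZ_tK_t\le e\,\mathrm E[K^2]/2$ in expectation. Diagonal entries cost at most $\mathrm E[K]$, and reads cost $O(\eta\Lambda T\,\mathrm E[K])$ by (2). Every run costs $O(T^2)$, so the remaining rounds contribute $O(\delta T^2)$. □

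## Lower Bounds

We now show that the exponents for Algorithm 1 cannot be improved. The simulator knows all the labels in advance, and all the thresholds if it is given them. It learns about the points only by adaptively querying entries $\kappa(\mathbf x_u,\mathbf x_t)$. Let $Q$ be its largest expected number of queries over fixed sequences of $T$ examples. All the instances below use the linear kernel, unit vectors and labels $+1$.

### Computing the Biases

**Theorem 4.** *Suppose an algorithm, given the thresholds, outputs all the $p_t$ within $\eta/10$ with probability at least $1-\delta$. Then $Q\ge(\frac12-2\delta)\binom T2$.*

*Proof.* On orthonormal points, every $p_t$ equals $1/2$. For $u<t$, replacing $\mathbf x_t$ by $\mathbf x_u$ changes only the entry $(u,t)$. If $\theta_u>0$, it changes $p_t$ to $\sigma(-\eta)<1/2-\eta/5$. With shared randomness, the outputs on the two instances must therefore differ with probability at least $1/2-2\delta$. They can differ only if the run on the orthonormal instance queries $(u,t)$. Sum over all pairs. □

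### Hidden Colors

The other two bounds use a common random instance. Each round independently receives a *color* $c_t$, which is $0$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,d\}$. Given signs $s_t\in\{1,-1\}$ independent of the colors, let

$$\mathbf x_t=s_t\mathbf e_{c_t}\ \text{ if }c_t\ne0,\qquad \mathbf x_t=\mathbf e_{d+t}\ \text{ if }c_t=0,$$

where the $\mathbf e_i$ are standard basis vectors. Let $D_t$ be the number of off-diagonal queries involving $t$, so that $\sum_t\mathrm E[D_t]\le2Q$. Let $W$ be the set of rounds involved in an off-diagonal query with a nonzero answer.

**Lemma 3.** *For every event $\mathcal E$ determined by the simulator's queries, answers and output,*

$$\big|\Pr(\mathcal E\mid c_t=0)-\Pr(\mathcal E\mid c_t\ne0)\big|\le2\mathrm E[D_t]/d.$$

*Moreover, $\mathrm E|W|\le2Q/d$.*

*Proof.* Fix all randomness except $c_t$, and run the simulator with $c_t=0$. The rounds that it compares with $t$ carry at most $D_t$ colors. Giving $t$ any other nonzero color leaves the entire run unchanged. For a uniform nonzero color, the runs thus differ with probability at most $\mathrm E[D_t\mid c_t=0]/d\le2\mathrm E[D_t]/d$.

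The event $t\in W$ is impossible when $c_t=0$. Hence $\Pr(t\in W)\le\mathrm E[D_t]/d$, and summing over $t$ gives the second claim. □

**Theorem 5.** *If $\delta\le1/10$ and $T\ge200/\eta$, every $\delta$-sampler has $Q\ge\eta T^2/16000$.*

*Proof.* Take all signs $+1$ and $d=\lfloor\eta T/200\rfloor\ge\eta T/400$. In Algorithm 1, let $S_t$ be the number of accepted examples of color 1 before round $t$. Then $\Pr(Z_t=1\mid c_t=0)=1/2$, and by symmetry

$$\Pr(Z_t=1\mid c_t\ne0)=\pi_t:=\mathrm E[\sigma(-\eta S_t)].$$

Since $e^z\sigma(-z)\le1$ and $e^\eta-1\le2\eta$, each round increases $\mathrm E[e^{\eta S_t}]$ by at most $\eta/d$. Since $\pi_t$ is nonincreasing, $\mathrm E[S_{t+1}]\ge t\pi_t/(2d)$. With $\xi=\eta t/d$, Jensen's inequality gives

$$\xi\pi_t/2\le\eta\,\mathrm E[S_{t+1}]\le\ln(1+\xi).$$

For $t>T/2$ we have $\xi\ge100$, and hence $\pi_t\le1/10$.

For these $t$, the probability that the sampler's $t$-th coin equals 1 differs between the cases $c_t=0$ and $c_t\neq0$ by at least $1/2-1/10-2\delta\ge1/5$. Lemma 3 gives $\mathrm E[D_t]\ge d/10$. Summing over $t>T/2$ yields $2Q\ge Td/20$. □

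For replay we make the signs random. The margins in a color with $m$ examples then fluctuate on the scale $\eta\sqrt m$, while the nearest of its $m$ thresholds lies about $1/m$ from zero. The two scales meet at $m\approx\eta^{-2/3}$. At that size, a constant fraction of the colors force the replayer to compute a majority of hidden signs.

**Theorem 6.** *There are universal constants $c,C>0$ such that, if $\delta\le1/100$ and $T\ge C\eta^{-2/3}$, every $\delta$-replayer has $Q\ge c\,\eta^{2/3}T^2$.*

*Proof.* A replayer that draws its own thresholds is a sampler, so Theorem 5 covers $\eta>1/20$. Assume $\eta\le1/20$, take independent uniform signs, and set

$$m=\lfloor(20\eta)^{-2/3}\rfloor,\qquad b=1/m,\qquad d=\lfloor T/(512m)\rfloor .$$

Choose $C$ so that $d\ge10^5$. The choice of $m$ gives

$$20\eta\sqrt m\le b\le60\eta\sqrt m.\tag{5}$$

*Step 1: many colors contain a close call.* Extend the colors and thresholds to infinite iid sequences. For $1\le k\le d$, let $t_k$ be the first round of color $k$ with $|\theta_t|\le b$. Let $A_k$ be the set of earlier rounds of color $k$ with $\theta_t>b$. Call $k$ *good* if

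$$\text{(i) } m\le|A_k|<2m,\qquad\text{(ii) } |\theta_{t_k}|\le b/1200,\qquad\text{(iii) } t_k\le T .$$

We have $\Pr(\theta>b\mid\theta\ge-b)=\sigma(-b)/\sigma(b)=e^{-1/m}$. So (i) has probability $e^{-1}-e^{-2}>1/5$. The variable $\theta_{t_k}$ is independent of $|A_k|$ and has a symmetric unimodal density on $[-b,b]$. Thus (i) and (ii) hold together with probability at least $1/6000$, independently across colors.

By the Chernoff bound, a binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. Hence, with probability at least $7/8$, at least $d/12000$ colors satisfy (i) and (ii).

Call $k$ *late* if fewer than $2m$ rounds $t\le T$ have color $k$ and $\theta_t\ge-b$. This count is binomial with mean at least $T/(4d)\ge128m$, so $k$ is late with probability at most $e^{-16}$. By Markov's inequality, with probability at least $7/8$ at most $d/24000$ colors are late. A color that satisfies (i) and is not late also satisfies (iii). So with probability at least $3/4$ there are at least $d/24000$ good colors.

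Again by Markov's inequality, the replayer's failure probability given the colors and thresholds is at most $1/50$ with probability at least $1/2$. Both properties hold together with probability at least $1/4$. In Steps 2 and 3, condition on such colors and thresholds and fix a good color $k$.

*Step 2: the close call is essentially a majority.* Let

$$a=|A_k|,\qquad X=s_{t_k}\sum_{u\in A_k}s_u .$$

By Kolmogorov's maximal inequality, all partial sums of $(s_u)_{u\in A_k}$, taken in time order, have absolute value below $20\sqrt m$ except with probability $a/(400m)\le1/200$. On this event, induction and (5) show that each round $t<t_k$ of color $k$ has $|z_t|<b<|\theta_t|$. Such a round is accepted exactly when $t\in A_k$. Consequently $z_{t_k}=\eta X$.

Let $G^*=1$ if $\eta X\ge\theta_{t_k}$, and $G^*=-1$ otherwise. Let $G=1-2\widehat Z_{t_k}$, where $\widehat Z$ is the replayer's output. Then

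$$\Pr(G\ne G^*)\le\tfrac1{50}+\tfrac1{200}=\tfrac1{40}.$$

By (ii) and (5), $G^*X\ge|X|-2|\theta_{t_k}|/\eta\ge|X|-\sqrt a/10$. Also $\mathrm E[X^2]=a$ and $\mathrm E[X^4]\le3a^2$, so Hölder's inequality gives $\mathrm E|X|\ge\sqrt{a/3}$. Applying Cauchy–Schwarz on the event $G\ne G^*$, we obtain

$$\mathrm E[GX]\ge\sqrt{a/3}-\sqrt a/10-2\sqrt{a/40}\ge\sqrt a/7.\tag{6}$$

*Step 3: the replayer must uncover many signs.* We use the decision tree argument of O'Donnell and Servedio (2007). Reveal the replayer's own randomness and all signs outside $A_k$. During the run, reveal the sign of $u\in A_k$ when $u$ enters $W$. Since the colors are fixed, this suffices to answer every query.

Each newly revealed sign is uniform given the past. At the end, $G$ is determined and the unrevealed signs are still uniform. Therefore

$$\mathrm E[GX]=\mathrm E\Big[Gs_{t_k}\sum_{u\in A_k\cap W}s_u\Big]\le\Big(\mathrm E\Big[\Big(\sum_{u\in A_k\cap W}s_u\Big)^2\Big]\Big)^{1/2}=\big(\mathrm E|A_k\cap W|\big)^{1/2}.$$

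The last equality holds because the revealed signs form a simple random walk stopped at a bounded stopping time. With (6), this gives $\mathrm E|A_k\cap W|\ge m/49$.

The sets $A_k$ are disjoint. Summing over good colors and removing the conditioning,

$$\mathrm E|W|\ge\frac14\cdot\frac d{24000}\cdot\frac m{49}.$$

Lemma 3 now gives $Q\ge d\,\mathrm E|W|/2=\Omega(d^2m)=\Omega(T^2/m)=\Omega(\eta^{2/3}T^2)$. □

## Conclusions

The coins of conservative KLR were introduced to obtain sparsity, but they also allow the learner to avoid computing its margins. For the derivative-based rule, the optimal worst-case cost is a fraction $\eta$ of the direct cost when the coins may be freshly sampled, and a fraction $\eta^{2/3}$ when the seed is prescribed, each up to one logarithmic factor.

These results are asymptotic, and we report no experiments. The constants are not optimized, and a saving requires a small step size, so it does not extend to the large step used by Zhang et al. (2012) on rcv1. The lower bounds concern black-box access to the kernel. We leave open whether the logarithmic factor can be removed, and whether sampling with $\delta=0$ is possible at the same cost.
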